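# ALMOST-LINEAR DIRECTED SPANNERS OF HIGH PRECISION FOR $W_p$ OPTIMAL TRANSPORT ON DENSE POINT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a dimension $d$ and an exponent $p\in(1,\infty)$, and let $X$ be a set of $n$ points in $\mathbb R^d$. A *directed spanner* of $X$ is a network with Steiner vertices whose shortest paths approximate $\|x-y\|^p$. One such network approximates the $W_p$-distance between all distributions on $X$. Agarwal, Chubet, Raghvendra and Yao obtain stretch $4+\varepsilon$ with roughly $n^{3/2}$ arcs in any metric. We show that both parameters can be brought close to their limits if $X$ has spread $O(n^{1/d})$ or, with high probability, if $X$ is sampled from a bounded density on the unit cube. For every $\delta>0$ there is a $c>0$ such that $O(n^{1+\delta})$ arcs suffice for stretch $1+2^{-n^c}$. The points may have arbitrary real coordinates. To our knowledge, earlier bounds for such sets depend polynomially on the inverse error, and become quadratic at inverse-polynomial error.

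We also prove three limits. For uniform random points, $\Omega(n^2/\log n)$ arcs are needed at stretch $1$, and $\binom n2$ arcs are needed for $p=\infty$ at stretch $1+n^{-6}$. Some sets of polynomial spread in $\mathbb R^4$ need $\Omega(n^{4/3})$ arcs at stretch $1+n^{-7}$.

## 1 INTRODUCTION

Let $\mu$ and $\nu$ be probability distributions on a set $X\subset\mathbb R^d$ of $n$ points, and let $\|\cdot\|$ be the Euclidean norm. Their *$W_p$-distance* is

$$W_p(\mu,\nu)=\min_\sigma\Big(\sum_{x,y\in X}\sigma(x,y)\,\|x-y\|^p\Big)^{1/p},$$

where $\sigma$ ranges over the transport plans with marginals $\mu$ and $\nu$.

A *network from $A$ to $B$* is a weighted directed acyclic graph $G$ with a source for each point of $A$, a sink for each point of $B$, and any number of other vertices. Sources have no incoming arcs and sinks have no outgoing arcs. We write $\mathsf d_G(x,y)$ for the least weight of a path from source $x$ to sink $y$. A network from $X$ to $X$ with nonnegative weights is a *directed spanner of stretch $t$* if

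$$\|x-y\|^p\le \mathsf d_G(x,y)\le t^p\,\|x-y\|^p\qquad\text{for all }x,y\in X.$$

For $p=\infty$, a path costs as much as its heaviest arc, and the exponents are dropped. By path decomposition, a minimum-cost flow from $\mu$ to $\nu$ in $G$ gives a $t$-approximate transport plan. The network depends on $X$ alone.

Agarwal et al. (2026) use directed spanners to improve the $O(\log n)$-approximation of Lahn et al. (2025) to a constant. In any metric and for every $p\in[1,\infty]$, they obtain stretch $2k(1+\varepsilon)$ with $n^{1+1/k}$ arcs, up to logarithmic factors. Every path in their spanner has three arcs, of which only one carries weight. In general metrics, a structure of stretch close to $1$ must encode an arbitrary bipartite graph (see Thorup & Zwick (2005)). It is therefore natural to ask how small and how accurate a directed spanner can be on geometric data.

In fixed dimension, the well-separated pair decomposition of Callahan & Kosaraju (1995) gives stretch $1+\varepsilon$ with $O(n\varepsilon^{-d})$ arcs. In high dimension, Andoni & Zhang (2023) obtain $n^{2-\Omega(\varepsilon^2)}$ arcs for $p=1$; see Andoni et al. (2026) for later developments. These bounds are no better than $n^2$ once $\varepsilon$ is a small inverse polynomial.

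The closest earlier work is that of Auricchio et al. (2018), used recently by Jacobs & Phillips (2026). They give an exact network with $dn^{1+1/d}$ arcs for $p=2$ on a regular grid. It moves one coordinate at a time, so it needs both a product set and a separable cost. We know of no earlier subquadratic spanner with arbitrary inverse-polynomial error for a perturbed grid or a random sample.

**Our results.** We show that high precision needs neither lattice structure nor separability. It is enough that the points are evenly distributed. A *unit cell* is a cube $z+[0,1)^d$ with $z\in\mathbb Z^d$.

**Theorem 1.1.** *Fix $d\ge1$, $p\in(1,\infty)$ and $\delta>0$. There is a $c>0$ with the following property. If $L\ge1$ and $X\subset[0,L]^d$ has at most $\rho$ points in each unit cell, then $X$ has a directed spanner with $O(\rho^2L^{d+\delta})$ arcs and stretch $1+2^{-L^c}$.*

The *spread* of $X$ is the ratio of its largest to its smallest interpoint distance, and $X$ is *dense* if its spread is $O(n^{1/d})$. After scaling, a dense set has $L=\Theta(n^{1/d})$ and $\rho=O(1)$. A sample from a bounded density on the unit cube, scaled by $L=n^{1/d}$, has $\rho=O(\log n)$ by a Chernoff bound. This gives the following.

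**Corollary 1.2.** *Fix $d\ge1$, $p\in(1,\infty)$ and $\delta>0$. There is a $c>0$ such that every dense set of $n$ points in $\mathbb R^d$ has a directed spanner with $O(n^{1+\delta})$ arcs and stretch $1+2^{-n^c}$. The same holds, with probability at least $1-1/n$, for $n$ independent samples from a fixed bounded density on $[0,1]^d$.*

The difficulty is that a vertex of so small a network holds only about $\log n$ bits, while a path must depend on $n^{\Omega(1)}$ bits of the coordinates of both its endpoints. We treat a path as a nondeterministic computation, built from three ingredients.

1. A path may guess a digit of its endpoints many times. A discrete form of the kinetic action of Benamou & Brenier (2000) makes wrong guesses expensive.
2. Repeated guesses let the path evaluate an *arbitrary* table indexed by an endpoint. We use local decoding of polynomials (Beaver & Feigenbaum (1990)) in the register form of Cook & Mertz (2024). As in catalytic computation (Buhrman et al. (2014)), the work space is borrowed from registers that are already in use.
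3. We split the cost into products whose sizes match the penalties for wrong guesses, in the manner of butterfly algorithms (Candès et al. (2009)).

The main new step is to make the first two ingredients share the same registers.

**Query-model interpretation.** Suppose that a dense support $X$ with minimum distance $1$ is fixed in advance, and that its spanner, with $m$ arcs, has been built. Let $2^{-n^c}\le\varepsilon\le1$. Delete the arcs heavier than $(2\operatorname{diam}X)^p$, and round the other weights up to multiples of $\varepsilon/m$. The stretch is then $1+O(\varepsilon)$.

Chen et al. (2022) compute an exact minimum-cost flow, with integer capacities and demands at most $U$ and integer costs at most $C$, in $m^{1+o(1)}\log U\log C$ time with high probability. A query whose masses are multiples of $1/U$ therefore takes $n^{1+\delta+o(1)}\log U\log(n/\varepsilon)$ time. Our concern is the size of the network. We do not analyze preprocessing time, and the constants are far from practical.

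Our next theorem shows that a network of almost-linear size can have only polynomially many correct bits. It also shows that Corollary 1.2 fails for $p=\infty$, and for spanners shaped like those of Agarwal et al. (2026).

**Theorem 1.3.** *Fix $d\ge1$, and let $X$ consist of $n$ independent uniform points of $[0,1]^d$.*

*(i) For each $p\in(1,\infty)$ there is a constant $C$ such that the following holds for each integer $1\le w\le\binom n2$. With probability at least $1-2^{-w}$, every directed spanner of $X$ of stretch $1+2^{-Cw}$ has at least $w/\log_2(w+1)$ arcs.*

*(ii) With probability $1-O(1/n)$, every directed spanner of $X$ of stretch $1+n^{-6}$ for $p=\infty$ has at least $\binom n2$ arcs. The same holds for finite $p$ if every path has at most one arc of nonzero weight.*

Finally, density cannot be replaced by polynomial spread.

**Theorem 1.4.** *Fix $p\in(1,\infty)$. For infinitely many $n$, there is an $n$-point set in $\mathbb R^4$ of spread $n^{O(1)}$ on which every directed spanner of stretch $1+n^{-7}$ has $\Omega(n^{4/3})$ arcs.*

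Sections 2 and 3 prove Theorem 1.1, and Appendix A proves the lower bounds. We leave open the case $p=1$, and the case of arbitrary point sets in dimension at most three.

## 2 DISTANCE REPRESENTATION AND TABLE QUERIES

Write $[K]=\{0,\dots,K-1\}$. Fix an integer $r\ge2$, and let $q$ be a prime that is sufficiently large in terms of $d$, $p$ and $r$. Hidden constants may depend on $d$, $p$ and $r$, but not on $q$. Set

$$M=q^{r+1},\qquad K=q^{r^2-r-1},\qquad b=M^2K=q^{r^2+r+1},\qquad \ell=b^{r+1},$$

and let $a_m=M^2b^{\,r+1-m}$ for $1\le m\le r$.

An *address* is a sequence $u=(u_1,\dots,u_r)$ of *digits* $u_m\in[K]^d$. Let $\mathcal U$ be the set of addresses, and define

$$\bar x(u)=\sum_{j=1}^r a_ju_j,\qquad \bar x_{>m}(u)=\sum_{j>m}a_ju_j .$$

The parameters satisfy

$$Ka_{m+1}=\frac{a_m}{M^2},\qquad a_m\ge M^4K,\qquad \|\bar x_{>m}(u)\|\le\frac{\sqrt d\,a_m}{M^2}.\tag{1}$$

The last bound follows from $(K-1)/(b-1)\le1/M^2$.

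For $1\le m\le r$, a *term of level $m$* is a function $w\,\varphi(u)\psi(v)$ such that

- $w$ is a real number with $|w|\le a_m^2/M^2$;
- $\varphi$ and $\psi$ map $\mathcal U$ to $\{0,1\}$;
- at least one of $\varphi,\psi$ depends only on the first $m$ digits.

The term is *early* if $\psi$ depends only on the first $m$ digits, and *late* otherwise. This section proves the following lemma.

**Lemma 2.1.** *Let $T(u,v)$ be a sum of at most $q$ terms. There is a network $G$ from $\mathcal U$ to $\mathcal U$, with real weights and $O(\ell^db^{5d})$ arcs, such that*

$$\mathsf d_G(u,v)=\|\bar x(u)-\bar x(v)\|^2+T(u,v)\qquad\text{for all }u,v\in\mathcal U.$$

**Configurations.** Let $\mathbb F=\mathbb F_q$ and $s=dr^2$. Since $(MK)^d=q^s$, we can fix a bijection between $[MK]^d$ and $\mathbb F^s$. A *register* holds an element of this set, which we may view as an integer vector or as a vector over $\mathbb F$. A *configuration* consists of registers $R_1,\dots,R_r$ and a scratch memory holding one digit and $r+1$ field elements.

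The network unrolls a fixed sequence of instructions. It has one layer per time step, and one vertex per configuration in each layer. Source $u$ is the first-layer configuration with $R_m=Mu_m$ for all $m$ and cleared scratch memory. Sink $v$ is the last-layer configuration with $R_m=Mv_m$ and cleared scratch memory. We discard all vertices that lie on no source–sink path.

An *ordinary* instruction gives each vertex one outgoing arc. Its weight and its head are prescribed functions of the configuration, and the weight is zero unless stated otherwise. The only instructions that branch are reads.

**Reading a digit.** Suppose that digit $m$ has been read $j<M$ times so far. This number is determined by the layer. A *read of digit $m$* has one outgoing arc for each *claim* $(u',v')\in[K]^d\times[K]^d$ that satisfies

$$R_m=(M-j)u'+jv'\tag{2}$$

over the integers. The arc adds $v'-u'$ to $R_m$, which keeps it in $[MK]^d$. Its weight is the *action* $a_m^2\|v'-u'\|^2/M$. The same arc may also use the claim to update the rest of the configuration, or to add a further weight.

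Every digit will be read exactly $M$ times. On a path from source $u$ to sink $v$, a claim on digit $m$ is *true* if it equals $(u_m,v_m)$.

### 2.1 Table Queries

A *query of level $m$* evaluates a table $f:([K]^d)^m\to\{0,1\}$ at $(u_1,\dots,u_m)$. The table may depend on the contents of $R_{m+1},\dots,R_r$. There is no room to store $m$ claims at once, so we borrow the registers.

Choose $H\subset\mathbb F$ of size $\lceil q^{1-1/r}\rceil$. Then $s|H|\le q-2$ and $|H|^s\ge K^d$. Fix an injection $\iota:[K]^d\to H^s$.

The query first reads digit $m$ and stores the claimed $u'$ in scratch memory as $Z$. For each value of $Z,R_{m+1},\dots,R_r$, interpolation gives a polynomial $P(z_1,\dots,z_{m-1})$, with $z_l\in\mathbb F^s$ and degree less than $|H|$ in each scalar variable, such that

$$P(\iota(t_1),\dots,\iota(t_{m-1}))=f(t_1,\dots,t_{m-1},Z)\qquad\text{for all digits }t_1,\dots,t_{m-1}.$$

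The query returns $\mathrm{Eval}(m-1)$, which is defined recursively.

$\mathrm{Eval}(0)$ returns $P(R_2,\dots,R_m)$. This is one ordinary instruction.

For $l\ge1$, $\mathrm{Eval}(l)$ sets an accumulator to zero and does the following for each $\theta\in\mathbb F\setminus\{0\}$, with arithmetic over $\mathbb F$.

1. *Scramble.* Read digit $l$, and use the claimed $u'$ to set $R_{l+1}\leftarrow\theta R_{l+1}+\iota(u')$.
2. Subtract the result of $\mathrm{Eval}(l-1)$ from the accumulator.
3. *Restore.* Read digit $l$ again, and use the new claimed $u'$ to set $R_{l+1}\leftarrow\theta^{-1}(R_{l+1}-\iota(u'))$.

It then returns the accumulator. A query at $(v_1,\dots,v_m)$ is the same, with $v'$ in place of $u'$. The scratch memory has room for $Z$, the accumulators, a return value, and the result of one earlier query.

**Lemma 2.2.** *Consider a query of level $m$ on a path from $u$ to $v$.*

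*(a) It changes no register beyond $R_m$. It reads only digits $1,\dots,m$, each at most $2q^{r-1}$ times.*

*(b) $R_1$ is never scrambled. If $l\ge2$ and all claims on digit $l-1$ are true, then each scrambling of $R_l$ is exactly undone before digit $l$ is next read, and before the query ends.*

*(c) If all claims on digits $1,\dots,m$ are true, then the query returns the correct table entry.*

*Proof.* Digit $m$ is read once, and digit $l<m$ is read $2(q-1)^{m-l}$ times. This gives (a).

Only $\mathrm{Eval}(l-1)$ scrambles $R_l$. Between its steps 1 and 3, digit $l$ is not read and $R_l$ is not changed. If both claims are true, the two steps are inverse to each other. This gives (b).

For (c), we show by induction on $l$ that $\mathrm{Eval}(l)$ returns

$$P(\iota(u_1),\dots,\iota(u_l),R_{l+2},\dots,R_m).$$

This holds for $l=0$. For $l\ge1$, part (b) shows that $R_{l+1}$ has the same value $\tau$ at the start of every iteration. The registers $R_{l+2},\dots,R_m$ do not change. By induction, step 2 subtracts

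$$h(\theta)=P\big(\iota(u_1),\dots,\iota(u_{l-1}),\ \iota(u_l)+\theta\tau,\ R_{l+2},\dots,R_m\big).$$

The degree of $h$ is at most $s|H|\le q-2$, so $\sum_{\theta\in\mathbb F}h(\theta)=0$. The accumulator therefore ends at $-\sum_{\theta\ne0}h(\theta)=h(0)$, as required. □

The direction of borrowing matters. A false claim on digit $l$ can corrupt $R_{l+1}$, but it cannot corrupt the register of a more significant digit.

### 2.2 The Network

Expanding the square gives

$$\|\bar x(u)-\bar x(v)\|^2=\sum_{m=1}^r\Big(a_m^2\|u_m-v_m\|^2+2a_m\langle u_m-v_m,\ \bar x_{>m}(u)-\bar x_{>m}(v)\rangle\Big).\tag{3}$$

To *pay* a term $w\,\varphi\psi$ of level $m$, we make two queries of level $m$, one for $\varphi(u)$ and one for $\psi(v)$. We then add weight $w$ if both return $1$, and weight $0$ otherwise.

The instruction sequence has two phases, after which it clears the scratch memory.

**Phase I.** For $m=1,\dots,r$, stage $m$ pays all early terms of level $m$. It then reads digit $m$ and adds the *cross weight* $2a_m\langle u'-v',\bar x_{>m}(u)\rangle$.

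**Phase II.** For $m=r,\dots,1$, stage $m$ pays all late terms of level $m$. It then reads digit $m$ and adds the cross weight $-2a_m\langle u'-v',\bar x_{>m}(v)\rangle$. Finally, it keeps reading digit $m$ until that digit has been read $M$ times in all.

Before these final reads, digit $m$ has been read at most $4q^r+2<M$ times, and it is never read after them.

By Lemma 2.2(a), a register $R_j$ with $j>m$ is untouched until stage $m$ of Phase I has ended. It is also untouched from the start of stage $m$ of Phase II onward. Hence, on *every* path from $u$ to $v$, it holds $Mu_j$ in the former stage and $Mv_j$ in the latter. The tables and cross weights of stage $m$ take the digits $u_j$ or $v_j$, for $j>m$, from these registers, and these values are always correct. By the definition of early and late terms, no other digits beyond $m$ are needed.

*Proof of Lemma 2.1.* There are $O(M)=O(b)$ layers. Each has at most $q^{sr}K^dq^{r+1}\le\ell^db^{d+1}$ vertices, of out-degree at most $K^{2d}\le b^{2d}$. This gives the size bound.

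Fix $u$ and $v$. Start at source $u$ and always claim $(u_m,v_m)$. Each scrambling is then undone, so (2) holds at every read and the path ends at sink $v$. By (3) and Lemma 2.2(c), this *truthful path* has weight $\|\bar x(u)-\bar x(v)\|^2+T(u,v)$.

Now take any other path from $u$ to $v$. Let $l$ be the smallest index of a digit on which it makes a false claim. Write the successive claims on digit $l$ as $(u'_j,v'_j)$ for $j\in[M]$, and put

$$e_j=(v'_j-u'_j)-(v_l-u_l),\qquad E=\sum_j\|e_j\|^2 .$$

By Lemma 2.2(b), the scramblings of $R_l$ have no net effect. Since $R_l$ moves from $Mu_l$ to $Mv_l$, we have $\sum_je_j=0$.

If every $e_j$ were zero, then $R_l$ would equal $Mu_l+j(v_l-u_l)$ after $j$ reads, and (2) would force every claim to be true. So some $e_j$ is nonzero. As the $e_j$ are integer vectors, $E\ge1$ and $E\ge\|e_j\|$ for all $j$.

We compare the path with the truthful one, level by level.

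- At levels $m<l$, the actions, cross weights and terms agree. For the terms, this is Lemma 2.2(c).
- The total action of digit $l$ is larger by exactly $a_l^2E/M$, because $\sum_je_j=0$.
- By (1), each of the two cross weights of level $l$ changes by at most $2\sqrt d\,a_l^2E/M^2$.
- The terms of levels $m\ge l$ change by at most $q\,a_l^2/M^2$ in total, whatever the queries return.
- For $m>l$, the action is nonnegative, and its truthful value is at most $dK^2a_m^2\le d\,a_l^2/M^4$. On either path, each cross weight of level $m$ has absolute value at most $2dKa_m^2/M^2\le2d\,a_l^2/M^4$.

The weight of the path therefore exceeds that of the truthful path by at least

$$a_l^2\left(\frac EM-\frac{4\sqrt d\,E+q}{M^2}-\frac{9dr}{M^4}\right).$$

This is positive, since $E\ge1$, $M=q^{r+1}$, and $q$ is large. □

## 3 SPANNERS FOR $W_p$

We use two operations on networks. First, any *separable* function $\alpha(x)+\beta(y)$ can be added to $\mathsf d_G(x,y)$ by changing the arcs that leave sources and enter sinks. Second, networks can be united by identifying equal sources and equal sinks. Every path then stays in one part, so the new distance is the minimum of the old ones.

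### 3.1 Nearly Quadratic Costs in a Box

**Lemma 3.1.** *Let $A,B\subset[0,\ell)^d$ each have at most $\rho$ points per unit cell, and let $1\le N,k\le q^{1/4}$. Let*

$$F(x,y)=\|x-y\|^2+\alpha(x)+\beta(y)+\sum_{i=1}^Nf_i(x)g_i(y),$$

*where all $f_i$ and $g_i$ are $(1/b)$-Lipschitz on $[0,\ell]^d$. There is a network $G$ from $A$ to $B$ with $O(\rho^2\ell^db^{11d})$ arcs such that $|\mathsf d_G-F|\le2^{-k}$ on $A\times B$.*

*Proof.* **Addresses.** Write each coordinate of $\lfloor x\rfloor$ in base $b=M^2K$, using $r+1$ digits. Divide each of the first $r$ digits by $M^2$, with remainder. The quotients form an address $u$, and

$$x=o+\bar x(u)+\xi,\qquad \xi\in[0,1)^d .$$

The offset $o$ collects the remainders and the last digits. It takes at most $(M^{2r}b)^d\le b^{3d}$ values. We can thus split $A$ into at most $\rho b^{3d}$ classes, each with a common offset and distinct addresses. Split $B$ in the same way. It suffices to handle one pair of classes with $O(\ell^db^{5d})$ arcs.

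In such a pair, write $x=o+\bar x(u)+\xi(u)$ and $y=o'+\bar x(v)+\eta(v)$. Set $\xi$ and $\eta$ to zero on unused addresses, whose terminals we delete at the end.

**Products.** Call a real-valued product $f(u)g(v)$ *admissible at level $m$* if one factor depends only on the first $m$ digits and $\max|f|\cdot\max|g|\le a_m^2/M^2$. We show that $F(x,y)-\|\bar x(u)-\bar x(v)\|^2$ is a separable function plus $O(N)$ admissible products.

Up to a separable function, $\|x-y\|^2-\|\bar x(u)-\bar x(v)\|^2$ equals

$$-2\langle\xi(u),\eta(v)\rangle-2\sum_{m=1}^ra_m\big(\langle u_m,\eta(v)\rangle+\langle\xi(u),v_m\rangle\big).$$

The coordinate products in the first inner product are admissible at level $r$. Those in the $m$-th summand are admissible at level $m$, since $2Ka_m\le2a_m^2/M^4$ by (1).

Next, let $x^{(j)}=o+\sum_{m\le j}a_mu_m$ for $0\le j\le r$, and let $x^{(r+1)}=x$. These points lie in $[0,\ell]^d$, and

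$$f_i(x)=f_i(o)+\sum_{j=1}^{r+1}\big(f_i(x^{(j)})-f_i(x^{(j-1)})\big).$$

Put $m=\min(j,r)$. The $j$-th summand depends only on the first $m$ digits, and its absolute value is at most $\sqrt d\,Ka_m/b=\sqrt d\,a_m/M^2$. Expand $g_i(y)$ in the same way. The product of summands $j$ and $j'$ is admissible at level $\min(j,j',r)$. Products involving $f_i(o)$ or $g_i(o')$ are separable.

**Bits.** In each nonzero admissible product, normalize both factors to have maximum absolute value $1$. Split them into positive and negative parts, and truncate their binary expansions after $k'$ bits. This gives a sum of at most $4k'^2$ terms in the sense of Section 2, with error at most $2^{1-k'}\ell^2$.

For a suitable $k'=k+O(\log q)$, the total error is at most $2^{-k}$. The number of terms is $O(Nk'^2)=O(q^{3/4})$, which is at most $q$. Apply Lemma 2.1 and add the separable functions. □

### 3.2 Proof of Theorem 1.1

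We may assume that $\delta\le1$. We may also assume that $L$ is large, since otherwise the complete bipartite network has $O(\rho^2)$ arcs. Set $r=\lceil15d/\delta\rceil$ and $D_0=L^{\delta/d}$.

Join every pair at distance less than $D_0$, including $x=y$, by an arc of its exact cost. This takes $O(\rho^2L^{d+\delta})$ arcs.

**Scales and tiles.** For each $D=2^jD_0\le\sqrt d\,L$, with $j\ge0$, we handle the pairs at distance in $[D,2D)$. Let $q$ be the largest prime for which $b^{r+4}\le D$. By Bertrand's postulate,

$$b^3\le D/\ell=O(b^3),$$

and $q=L^{\Omega(1)}$. Tile $[0,L]^d$ with cubes of side $\ell/C_0$, where $C_0$ is a large constant depending on $d$ and $p$. Keep each ordered pair of tiles that contains a pair of points at distance in $[D,2D)$. There are $O((L/\ell)^db^{3d})$ such pairs.

Fix one of them. Let $x_0,y_0$ be corners of the two tiles, and put $\lambda=\|x_0-y_0\|$ and $e=(x_0-y_0)/\lambda$. Then $D/2\le\lambda\le3D$. Also, $\|x-y\|\ge\lambda/2$ for all $x$ in the first tile and $y$ in the second.

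**Local expansion.** The function $g(w)=(1+2\sum_ie_iw_i+\sum_iw_i^2)^{p/2}$ equals $\|e+w\|^p$ for real $w$. It is holomorphic and bounded by $2^p$ on the complex ball $\|w\|\le1/5$. Its quadratic Taylor term is

$$\frac p2\|w\|^2+\frac{p(p-2)}2\langle e,w\rangle^2=\|Sw\|^2,\tag{4}$$

where $S$ is symmetric with eigenvalues among $\sqrt{p/2}$ and $\sqrt{p(p-1)/2}$. Because $p>1$, both $S$ and $S^{-1}$ have bounded norm.

Change coordinates to

$$x'=S(x-x_0)+\tfrac\ell2\mathbf 1,\qquad y'=S(y-y_0)+\tfrac\ell2\mathbf 1 .$$

By the choice of $C_0$, both tiles map into $[0,\ell)^d$. The images have $O(\rho)$ points per unit cell. The normalized cost is

$$\frac{\|x-y\|^p}{\lambda^{p-2}}=\lambda^2g\!\left(\frac{S^{-1}(x'-y')}\lambda\right)=(\text{affine})+\|x'-y'\|^2+\sum_{j\ge3}\ \sum_{|I|+|J|=j}h_{IJ}\,\lambda^{2-j}\,x'^Iy'^J .$$

Here $I$ and $J$ are multi-indices. Cauchy's estimates give $|h_{IJ}|\le C_1^j$ for a constant $C_1=C_1(d,p)$.

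Monomials with $I=0$ or $J=0$ are separable. On $[0,\ell]^d$, the function $x'^I$ is $|I|\ell^{|I|-1}$-Lipschitz. So each other monomial is a function of $x'$ times a function of $y'$, whose Lipschitz constants have product at most

$$j^2C_1^j(\ell/\lambda)^{j-2}\le j^2C_1^j(2/b^3)^{j-2}\le b^{-2}.$$

After moving a constant from one factor to the other, both are $(1/b)$-Lipschitz.

Truncate the series at degree $k=\lfloor q^{1/(9d)}\rfloor$. At most $(k+1)^{2d}\le q^{1/4}$ monomials remain. Since $\lambda=O(b^{r+4})$ and $k$ is large, the tail is at most

$$\lambda^2\sum_{j>k}(2dC_1\ell/\lambda)^j\le\lambda^2b^{-k}\le2^{-k}.$$

Lemma 3.1 thus gives a network within $2^{1-k}$ of the normalized cost. Add $2^{1-k}$ to its distances, and multiply all its weights by $\lambda^{p-2}$. The normalized cost is at least $2^{-p}\lambda^2\ge4$, so

$$\|x-y\|^p\le\mathsf d_G(x,y)\le(1+2^{-k})\|x-y\|^p$$

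for all points of $X$ in the two tiles.

**Overall size and stretch.** Unite the direct arcs and the networks of all tile pairs at all scales. Every pair of points is covered, and no part underestimates a cost. Since $q=L^{\Omega(1)}$, there is a $c>0$ with $k\ge L^c$ at every scale. The stretch is therefore at most $1+2^{-L^c}$.

Each of the $O(\log L)$ scales contributes $O(\rho^2L^db^{14d})$ arcs, where $b=O(L^{1/(r+4)})$. By the choice of $r$, the total is $O(\rho^2L^{d+\delta})$.

**Nonnegative weights.** We finish with the reweighting of Johnson (1977). Discard the vertices that no source reaches. Let $\pi=0$ on sources and sinks. For any other vertex $z$, let $\pi(z)$ be the least weight of a path from a source to $z$.

Add $\pi(z)-\pi(z')$ to the weight of each arc $z\to z'$. Source–sink distances do not change. If $z'$ is not a sink, the new weight is nonnegative by the definition of $\pi$. If $z'$ is a sink, the new weight equals the old weight of some source–sink path, which is nonnegative. This proves Theorem 1.1. □

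## A LOWER BOUNDS FOR DIRECTED SPANNERS

We begin with an anti-concentration bound for signed sums of costs.

**Lemma A.1.** *Fix $p\in(1,\infty)$, and let $x_1,\dots,x_n$ be independent and uniform in $[0,1]^d$. Let $F=\sum_{i<j}\epsilon_{ij}\|x_i-x_j\|^p$, where the $\epsilon_{ij}\in\{-1,0,1\}$ are not all zero. Then $\Pr[|F|\le\tau]=O(\tau^{1/(4p+8)})$, with a constant depending only on $d$ and $p$.*

*Proof.* Choose $i,j$ with $\epsilon_{ij}\ne0$. Condition on everything except the first coordinates $s$ of $x_i$ and $t$ of $x_j$. Then

$$F=\pm\Phi(s-t)+\alpha(s)+\beta(t),\qquad\Phi(z)=(z^2+a^2)^{p/2},\qquad 0\le a\le\sqrt d .$$

The derivative $\Phi'$ is absolutely continuous. For $0<|z|\le1$,

$$\Phi''(z)\ge p\min(1,p-1)\,(z^2+a^2)^{p/2-1}=\Omega(|z|^p).$$

Suppose that $W=\{(s,t):|F|\le\tau\}$ has area $\omega>0$. By two applications of Cauchy–Schwarz, the quadruples $(s,s',t,t')$ with $\{s,s'\}\times\{t,t'\}\subset W$ have measure at least $\omega^4$. Those with $|s-s'|<\sigma$ or $|t-t'|<\sigma$ have measure at most $4\sigma$. Hence $W$ contains the corners of a rectangle with both sides at least $\sigma=\omega^4/5$.

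The alternating sum of $F$ over these corners has absolute value at most $4\tau$. Up to sign, it also equals the integral of $\Phi''(s-t)$ over the rectangle, which is $\Omega(\sigma^{p+2})$. So $\omega=O(\tau^{1/(4p+8)})$. □

*Proof of Theorem 1.3.* (i) Fix $w$ unordered pairs of sample indices. Apply Lemma A.1 with $\tau=2^{-C'w}$, for a large constant $C'$, and take a union bound over at most $3^w$ sign vectors. With probability at least $1-2^{-w}$, the $2^w$ subset sums of the costs of these pairs are more than $\tau$ apart.

Consider a spanner with $m$ arcs and stretch $1+2^{-Cw}$, and fix a shortest path for each of the $w$ pairs. For each subset of the pairs, record how many of its paths use each arc. Two subsets with the same record have the same total path weight. Their total costs then differ by $O(w2^{-Cw})$, which is less than $\tau$ if $C$ is large. So all records are distinct, and $(w+1)^m\ge2^w$.

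(ii) Take two different pairs of sample points. Some point belongs to exactly one of them. Given all other points, the two distances are within $n^{-5}$ only if this point lies in a spherical shell of volume $O(n^{-5})$. By a union bound, with probability $1-O(1/n)$ all $\binom n2$ distances are more than $n^{-5}$ apart.

For large $n$, the intervals $[\,\|x-y\|,\ (1+n^{-6})\|x-y\|\,]$ are then disjoint. In either kind of spanner, $\mathsf d_G(x,y)$ is the weight of a single arc. Each interval thus contains an arc weight, or its $p$-th root when $p$ is finite, and there are at least $\binom n2$ arcs. □

The last proof combines the point–line grid of Elekes (2002), the squaring lift used by Erickson (2000), and the counting argument of Nechiporuk (1969).

*Proof of Theorem 1.4.* Let $m$ be large. Take the planar points $P=(i,j)\in[m]\times[2m^2]$, and the lines $\Lambda$ with slope $a\in[m]$ and intercept $h\in[m^2]$. These $n=3m^3$ objects have $m^4$ incidences, $m$ on each line. Define

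$$\hat P=(j,\ ij,\ i,\ i^2),\qquad\hat\Lambda=(h,\ a,\ -ah,\ -a^2/2).$$

Then

$$F(P,\Lambda):=(j-ai-h)^2=j^2+h^2-2\langle\hat P,\hat\Lambda\rangle$$

is zero on incidences and at least $1$ otherwise.

Fix a unit vector $e\in\mathbb R^4$, let $S$ be as in (4), and put $\gamma=m^{-10}$. Let $X$ consist of the points $x_P=e+\gamma S^{-1}\hat P$ and $y_\Lambda=\gamma S^{-1}\hat\Lambda$. Its spread is $O(m^{10})$. Since $\|\hat P\|,\|\hat\Lambda\|=O(m^3)$, Taylor's theorem gives functions $\alpha,\beta$ with

$$\|x_P-y_\Lambda\|^p=\alpha(P)+\beta(\Lambda)+\gamma^2F(P,\Lambda)+O(\gamma^3m^9).$$

Stretch $1+n^{-7}$ adds an error of $O(m^{-21})$. Both errors are $O(\gamma^2/m)$. For large $m$, any spanner $G$ of this stretch therefore satisfies

$$\big|\mathsf d_G(x_P,y_\Lambda)-\alpha(P)-\beta(\Lambda)-\gamma^2F(P,\Lambda)\big|\le\gamma^2/5 .$$

Fix a shortest path for each incidence. Suppose that the paths of $(P,\Lambda)$ and $(P',\Lambda')$ share a vertex. Exchanging their tails shows that $F(P,\Lambda')+F(P',\Lambda)\le4/5$, so both points lie on both lines. This forces $P=P'$ or $\Lambda=\Lambda'$. Hence the chosen paths through any one vertex all have the same source, or all have the same sink.

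On the path of $(P,\Lambda)$, let $z$ be the last vertex such that all chosen paths through $z$ start at $x_P$. The source has this property and the sink does not, so $z$ has a successor $z'$ on the path. All chosen paths through $z'$ end at $y_\Lambda$. The arc $z\to z'$ is therefore used by no other chosen path. Thus $G$ has at least $m^4=\Omega(n^{4/3})$ arcs. □
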